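\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}

\title[Stability of closedness of closed sets]{Stability of closedness of closed sets under linear mappings: proper or onto}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Generic linear images of closed convex sets and of closed semi-algebraic sets are known to be closed. We show that one topological property accounts for both facts. If each affine section of a closed set $X\subset\R^n$ has finitely many connected components, then the linear mappings $T\colon\R^n\to\R^m$ which are proper on $X$ or map $X$ onto $\R^m$ form a set of full measure with dense interior. If the Betti numbers of the sections are bounded, then the exceptional set has codimension at least one, with an explicit bound on the volume of its tubes. We also prove that generic closedness holds for all closed sets definable in an expansion of the real field if and only if the integers are not definable in it.
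\end{abstract}

\maketitle

\section{Introduction}

Let $X\subset\R^n$ be a closed set, and let $L:=L(\R^n,\R^m)$ be the space of linear mappings from $\R^n$ to $\R^m$. We are interested in the mappings $T\in L$ for which $T(X)$ is closed and remains closed when $T$ is perturbed. Closedness of images governs the attainment of infima and the lower semi-continuity of value functions in optimization; see \cite{AT}.

Borwein and Moors \cite{BM1,BM2} proved that if $X$ is a closed convex cone, then the set
\begin{equation}\label{Unstable}
L\setminus\Int(\{T\in L \ : \ T(X)\text{ is closed}\})
\end{equation}
is nowhere dense and $\sigma$-porous. Dinh and Ph\d{a}m \cite{DP} extended this to closed convex sets. Dinh, Jelonek and Ph\d{a}m \cite{DJP} then obtained the same conclusion for closed semi-algebraic sets, and for linear perturbations of continuous semi-algebraic mappings. They note that their result holds in o-minimal structures, and that the technique of the convex case does not apply to it. Indeed, the proof in \cite{DP} uses that $X$ contains a translate of its asymptotic cone, whereas \cite{DJP} uses stratifications and induction on dimension. Some hypothesis is certainly needed, since almost no linear image of $\Z^2$ in $\R$ is closed.

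Our purpose is to find out what is responsible for generic closedness. There are two evident reasons for $T(X)$ to be closed: $T$ may be proper on $X$, or it may map $X$ onto $\R^m$. Writing $C_\infty X$ for the asymptotic cone of $X$, put
\begin{align*}
\mathcal P(X)&:=\{T\in L \ : \ C_\infty X\cap\ker T\subset\{0\}\},\\
\mathcal O(X)&:=\Int(\{T\in L \ : \ T(X)=\R^m\}),\\
\Sigma(X)&:=L\setminus(\mathcal P(X)\cup\mathcal O(X)).
\end{align*}
The set $\mathcal P(X)$ is open and its members are proper on $X$. So $\Sigma(X)$ is closed and contains the set \eqref{Unstable}. Our first result uses no convexity, no definability and no uniform bound. The space $\R^n$ is counted among its affine subspaces.

\begin{theorem}\label{ThmA}
Let $X\subset\R^n$ be a closed set such that $X\cap A$ has finitely many connected components for every affine subspace $A\subset\R^n$. Then $\Sigma(X)$ is nowhere dense, and $T(X)=\R^m$ for almost every $T\in\Sigma(X)$. In particular, the set
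$$\{T\in L \ : \ T(X)\text{ is closed}\}$$
has dense interior and full Lebesgue measure.
\end{theorem}

Under this hypothesis the set \eqref{Unstable} can have positive measure, even if the number of components is bounded (Example~\ref{Ex2}). This is ruled out by a bound on the Betti numbers $b_i$ of degree less than $m$.

\begin{theorem}\label{ThmB}
Let $X\subset\R^n$ be a closed set and let $B\geqslant1$. Suppose that
$$b_0(X\cap A)+\dots+b_{m-1}(X\cap A)\leqslant B$$
for every affine subspace $A\subset\R^n$. Then for every cube $\mathcal Q\subset L$ of edge $r$ and every $\varepsilon>0$,
$$\vol(\{T\in\mathcal Q \ : \ \dist(T,\Sigma(X))<\varepsilon\})\ \leqslant\ c\,B\,\frac{\varepsilon}{r}\,\vol(\mathcal Q),$$
where $c:=2n\,6^m4^{m+n}$. In particular, $\Sigma(X)$ is porous and has locally finite $(mn-1)$-dimensional Hausdorff measure.
\end{theorem}

Convex sets satisfy this hypothesis with $B=1$. Sets definable in an o-minimal structure satisfy it by the triangulation and trivialization theorems \cite{vdD}. Thus Theorem~\ref{ThmB}, together with its nonlinear form in Corollary~\ref{Cor}, contains the results of \cite{BM1,BM2,DP,DJP} recalled above. The dimension $mn-1$ is optimal whenever $m<n$ (Example~\ref{Ex1}).

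The same method determines all structures on the real field in which the theorem of \cite{DJP} holds. It turns out that the integers are the only obstruction.

\begin{theorem}\label{ThmC}
For an expansion $\mathfrak R$ of the real field, the following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $\Z$ is not definable in $\mathfrak R$.
\item For all $m,n$ and every closed definable set $X\subset\R^n$, the set $\Sigma(X)$ is nowhere dense and has Assouad dimension at most $mn-1$.
\item Every closed definable subset of $\R^2$ has a closed image under at least one nonzero linear function $\R^2\to\R$.
\end{enumerate}
\end{theorem}

The hypotheses of Theorems~\ref{ThmA} and~\ref{ThmC} are independent. The convex hull of $\{(k,k^2):k\in\Z\}$ has connected sections and defines $\Z$. The closure of a logarithmic spiral does not define $\Z$ (see \cite{Mi}), and its intersections with lines have infinitely many components.

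The proofs have a common first part, valid for all closed sets: the equation $Tx=y$ is turned into a homogeneous equation by a rank one perturbation of $T$, and this perturbation is small when $x$ is large. One must then show that homogeneous equations have large solutions which survive perturbation. This is done by category and density arguments for Theorem~\ref{ThmA}, by counting cohomology classes for Theorem~\ref{ThmB}, and by a theorem of Hieronymi and Miller \cite{HM} for Theorem~\ref{ThmC}.

Section~\ref{Sec2} contains the notation and the topological tools. The rank one perturbations are studied in Section~\ref{Sec3}. The three theorems are proved in Section~\ref{Sec4}. Section~\ref{Sec5} treats nonlinear mappings and sharpness.

\section{Preliminaries}\label{Sec2}

\subsection{Notation}

The spaces $\R^n$ and $\R^m$ carry the maximum norm, and $L$ carries the corresponding operator norm. Cubes and the Lebesgue measure $\vol$ in $L$ refer to matrix entries. A {\em box} is a product of compact intervals, some of which may be points. A {\em polyhedron} is the solution set of finitely many non-strict affine inequalities. Points are counted as intervals. We write $\ri F$ and $\partial F$ for the relative interior and the relative boundary of a box $F$.

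As in \cite{DP}, a set is {\em porous} if for each of its points there is $\alpha>0$ such that every ball of sufficiently small radius $\rho$ around this point contains a ball of radius $\alpha\rho$ disjoint from the set. We call a set {\em negligible} if it is both meagre and of measure zero; in $\R^0$ this means that it is empty. By the theorems of Fubini and Kuratowski--Ulam \cite{Ke}, a Borel subset of $\R^p\times\R^q$ is negligible if its slices over all points outside a negligible subset of $\R^p$ are negligible.

We denote by $H^i$ the \v{C}ech cohomology with coefficients in $\Z/2\Z$, by $H_c^i$ its version with compact supports, and we put $b_i:=\dim H^i$. Thus $b_0$ is the dimension of the space of locally constant $\Z/2\Z$-valued functions. It equals the number of connected components if either number is finite. We use the Mayer--Vietoris sequence for two closed sets, and the natural isomorphism $H^i(Z,Z')\cong H^i_c(Z\setminus Z')$ for compact pairs; see \cite{Br}.

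\subsection{Sections and boxes}

\begin{lemma}\label{Lemma21}
Let $X\subset\R^n$ be closed and let $P$ be a polyhedron given by $k$ inequalities. There is a list of at most $2^k$ affine subspaces $A$ such that
$$b_i(X\cap P)\leqslant\sum_A b_i(X\cap A)\quad\text{for all } i.$$
\end{lemma}

\begin{proof}
Let $Z$ be a closed set and $\ell$ an affine function. The Mayer--Vietoris sequence of $Z\cap\{\ell\geqslant0\}$ and $Z\cap\{\ell\leqslant0\}$ gives
$$b_i(Z\cap\{\ell\geqslant0\})\leqslant b_i(Z)+b_i(Z\cap\{\ell=0\}).$$
Apply this to each of the $k$ inequalities in turn.
\end{proof}

\begin{lemma}\label{Lemma22}
Let $W\subset\R^m$ be a $\sigma$-compact set such that $W\cap Q$ has finitely many components for every box $Q$. Then $\overline W\setminus W$ is negligible.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. For a box $Q$, the projection $E_Q$ of $W\cap Q$ on the first axis is a finite union of intervals, so $\overline{E_Q}\setminus E_Q$ is finite. Let $E$ be the union of these finite sets over all boxes with rational vertices. It is countable.

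Let $t\notin E$ and $W_t:=\{z:(t,z)\in W\}$. Suppose that $(t,z)\in\overline W$, and let $Q=J\times Q'$ be a rational box with $(t,z)$ in its interior. Then $t\in\overline{E_Q}$, hence $t\in E_Q$, and so $W_t$ meets $Q'$. As $Q'$ can be arbitrarily small, $z\in\overline{W_t}$. Therefore the slice of $\overline W\setminus W$ over $t$ lies in $\overline{W_t}\setminus W_t$, which is negligible by induction. The lemma follows.
\end{proof}

The next lemma is the key to Theorem~\ref{ThmB}. Counting cubes by means of components of sections, as in the first half of its proof, goes back to Vitushkin; see \cite{YC} and, for recent results, \cite{ZK}. It is also classical that an essential mapping onto a cube has stable values \cite{HW}. The point here is the count of the inessential cubes.

\begin{lemma}\label{Lemma23}
Let $Z\subset\R^n$ be compact and let $f\colon Z\to\R^m$ be continuous. Suppose that $\sum_{i<m}b_i(f^{-1}(F))\leqslant\beta$ for every box $F$. Divide a cube in $\R^m$ into $N^m$ closed cubes of edge $2\varepsilon$. Then, with at most $3^m\beta N^{m-1}$ exceptions, each small cube $Q$ which meets $f(Z)$ has the following property:
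\begin{itemize}
\item[$(*)$] every continuous $g\colon Z\to\R^m$ with $\|g-f\|<\varepsilon$ on $Z$ takes the center of $Q$ as a value.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\widetilde F:=f^{-1}(F)$. For a $j$-dimensional box $F$, let
$$\theta(F)\in H^j(\widetilde F,\widetilde{\partial F})$$
be the pullback of the generator of $H^j(F,\partial F)$. If $F$ is a point, then $\theta(F)\ne0$ exactly when $\widetilde F\ne\emptyset$.

We first check that $\theta(Q)\neq0$ implies $(*)$. Let $v$ be the center of $Q$. Since $\|f-v\|=\varepsilon$ on $\widetilde{\partial Q}$, the linear homotopy from $f$ to $g$ is a homotopy of mappings
$$(\widetilde Q,\widetilde{\partial Q})\to(\R^m,\R^m\setminus\{v\}).$$
Under $f$, the generator of $H^m(\R^m,\R^m\setminus\{v\})$ pulls back to $\theta(Q)$. If $g$ omitted $v$, it would pull back to zero under $g$.

For a small cube $Q$, let $Q^j$ be the $j$-dimensional face on which the last $m-j$ coordinates are minimal. Thus $Q^0$ is a vertex and $Q^m=Q$. Suppose that $\widetilde Q\neq\emptyset$ and $\theta(Q)=0$. According as $\widetilde{Q^0}$ is empty or not, there is $j\in\{1,\dots,m\}$ such that
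\begin{enumerate}[{\rm (a)}]
\item $\widetilde{Q^{j-1}}=\emptyset$ and $\widetilde{Q^j}\neq\emptyset$, or
\item $\theta(Q^{j-1})\ne0$ and $\theta(Q^j)=0$.
\end{enumerate}
Fix $j$ and one of the $N^{m-1}$ rows of cubes parallel to the $j$th axis. The faces $Q^{j-1}$ and $Q^j$ of its cubes have the form
$$E_k=E\times\{a_k\}\times\{z\},\qquad F_k=E\times[a_k,a_{k+1}]\times\{z\}\qquad(0\leqslant k<N),$$
where $E$ is a cube in $\R^{j-1}$. Define $E_N$ in the same way, and put
$$\Pi:=E\times[a_0,a_N]\times\{z\},\quad \Pi':=\partial E\times[a_0,a_N]\times\{z\},\quad \Pi'':=\Pi'\cup\bigcup_{k=0}^NE_k.$$

The $j$th coordinate of $f$ maps $\widetilde\Pi$ onto a union of at most $\beta$ disjoint compact intervals. If (a) holds for the $k$th cube, one of these intervals has its left endpoint in $(a_k,a_{k+1}]$. So (a) occurs at most $\beta$ times in the row.

To count the occurrences of (b), note that $\Pi''\setminus\Pi'$ and $\Pi\setminus\Pi''$ are the topological sums of the sets $\ri E_k$ and of the sets $\ri F_k$, respectively. Hence the exact sequence of the triple $(\widetilde\Pi,\widetilde{\Pi''},\widetilde{\Pi'})$ reads
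$$H^{j-1}(\widetilde\Pi,\widetilde{\Pi'})\longrightarrow\bigoplus_{k=0}^{N}H^{j-1}(\widetilde{E_k},\widetilde{\partial E_k})\overset{d}{\longrightarrow}\bigoplus_{k=0}^{N-1}H^{j}(\widetilde{F_k},\widetilde{\partial F_k}).$$
For the triple $(\Pi,\Pi'',\Pi')$ the connecting homomorphism is the cellular coboundary. By naturality,
$$d\big(\theta(E_0)+\dots+\theta(E_k)\big)=\theta(F_k)\qquad(0\leqslant k<N).$$
If (b) holds for the $k$th cube, then $\theta(E_0)+\dots+\theta(E_k)$ lies in $\ker d$, and its last nonzero entry has index $k$. These vectors are linearly independent. Therefore (b) occurs at most $\dim H^{j-1}(\widetilde\Pi,\widetilde{\Pi'})$ times in the row.

It remains to bound this dimension. Let $G$ be a product of $l$ bounded open intervals and $m-l$ compact intervals, and let $h(G):=\sum_{i<m}\dim H^i_c(\widetilde G)$. If $l\geqslant1$, replace one open factor by its closure, or by one of its two endpoints, to obtain $G'$, $G_0$ and $G_1$. The exact sequence
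$$H_c^{i-1}(\widetilde{G_0})\oplus H_c^{i-1}(\widetilde{G_1})\to H^i_c(\widetilde G)\to H^i_c(\widetilde{G'})$$
gives $h(G)\leqslant h(G')+h(G_0)+h(G_1)$. By induction, $h(G)\leqslant3^l\beta$. Taking $G=\Pi\setminus\Pi'$, we get $\dim H^{j-1}(\widetilde\Pi,\widetilde{\Pi'})\leqslant3^{j-1}\beta$.

The number of exceptions is thus at most
\[\sum_{j=1}^m(1+3^{j-1})\beta N^{m-1}\leqslant3^m\beta N^{m-1}.\qedhere\]
\end{proof}

\subsection{Definable sets}

Let $\mathfrak R$ be an expansion of $(\R,+,\cdot)$. Definability is understood with real parameters. A set is called $D_\Sigma$ if it is a coordinate projection of a closed definable set. Equivalently, it is the union of a definable increasing family of compact sets indexed by $r>0$; see \cite[2.10]{HM}. Of the Assouad dimension we only need that it dominates the Hausdorff dimension and does not change under taking closures. The following statement is part of \cite[Theorem~A]{HM}.

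\begin{lemma}[Hieronymi and Miller]\label{Lemma24}
Suppose that $\mathfrak R$ does not define $\Z$. Then every $D_\Sigma$ subset of $\R^d$ with empty interior has Assouad dimension at most $d-1$. In particular, it is nowhere dense.
\end{lemma}

\section{Asymptotic cones and rank one perturbations}\label{Sec3}

In this section $X\subset\R^n$ is an arbitrary closed set. Its {\em asymptotic cone} $C_\infty X$ consists of all limits of sequences $t_kx^k$ with $t_k>0$, $x^k\in X$ and $\|x^k\|\to\infty$.

Let $\lambda$ be one of the $2n$ functions $\pm x_1,\dots,\pm x_n$, and put
$$X_\lambda:=\{x\in X \ : \ \lambda(x)=\|x\|\geqslant1\}.$$
This is the intersection of $X$ with a polyhedron. Let $K_\lambda$ be the compact set of all limits of $x^k/\lambda(x^k)$ with $x^k\in X_\lambda$ and $\lambda(x^k)\to\infty$. Define the closed sets
$$\mathcal H_\lambda:=\{T\in L \ : \ 0\in T(K_\lambda)\},\qquad\Sigma_\lambda:=\mathcal H_\lambda\setminus\mathcal O(X).$$

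\begin{lemma}[{cf. \cite[Lemma~3.4]{DP}}]\label{Lemma31}
The set $\mathcal P(X)$ is open, its members are proper on $X$, and $\Sigma(X)=\bigcup_\lambda\Sigma_\lambda$.
\end{lemma}

\begin{proof}
The unit vectors of $C_\infty X$ are the points of $\bigcup_\lambda K_\lambda$. So $\mathcal P(X)=L\setminus\bigcup_\lambda\mathcal H_\lambda$, which gives the first and the last assertion. If $x^k\in X$, $\|x^k\|\to\infty$ and $Tx^k$ is bounded, then any cluster point of $x^k/\|x^k\|$ is a unit vector in $C_\infty X\cap\ker T$. This gives the second one.
\end{proof}

From now on we fix $\lambda$. For $T\in L$ and $v\in\R^m$, define $T_v\in L$ by
$$T_vx:=Tx-\lambda(x)v.$$
The matrix of $T_v$ is obtained by adding $\mp v$ to one column of the matrix of $T$. We have $(T_v)_w=T_{v+w}$ and $\|T_v-T\|=\|v\|$. We record the sizes of the zeros of $T$ on $X_\lambda$ in the set
$$D(T):=\{1/\lambda(x) \ : \ x\in X_\lambda,\ Tx=0\}\subset(0,1].$$
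Since $X_\lambda$ is closed and $\lambda(x)=\|x\|$ on it,
\begin{equation}\label{Closed}
\{(T,s) \ : \ s\in D(T)\}\ \text{ is closed in }\ L\times(0,\infty).
\end{equation}
In particular, the sets
$$\mathcal S_k:=\{T\in L \ : \ (0,1/k]\subset D(T)\},\qquad k=1,2,\dots,$$
are closed. If $\lambda(x)=1/s$, then $T_{sy}x=Tx-y$. Hence
\begin{equation}\label{Key}
s\in D(T_{sy})\quad\Longrightarrow\quad y\in T(X).
\end{equation}

\begin{lemma}\label{Lemma32}
If $T\in\mathcal H_\lambda$, there are $v_k\to0$ and $s_k\to0$ with $s_k\in D(T_{v_k})$.
\end{lemma}

\begin{proof}
There are $x^k\in X_\lambda$ such that $s_k:=1/\lambda(x^k)\to0$ and $v_k:=s_kTx^k\to0$. Then $T_{v_k}x^k=0$.
\end{proof}

\begin{lemma}\label{Lemma33}
Let $\mathcal U\subset L$ be open. Suppose that for every $\delta>0$ there is a continuous function $\varphi\colon\mathcal U\to(0,\delta]$ with $\varphi(T)\in D(T)$ for all $T\in\mathcal U$. Then $\mathcal U\subset\mathcal O(X)$. In particular, $\Int\mathcal S_k\subset\mathcal O(X)$ for all $k$.
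\end{lemma}

\begin{proof}
Let $T\in\mathcal U$ and $y\in\R^m$. Choose $\delta>0$ with $T_{sy}\in\mathcal U$ for $0\leqslant s\leqslant\delta$, and take the corresponding $\varphi$. The continuous function $s\mapsto s-\varphi(T_{sy})$ is negative at $0$ and nonnegative at $\delta$. At one of its zeros we have $s\in D(T_{sy})$, and \eqref{Key} applies. For the last assertion, use constant functions.
\end{proof}

\begin{remark}
Outside a meagre subset of $L$, properness and surjectivity are the only possible reasons for $T(X)$ to be closed. Indeed, let $O\subset\R^m$ be an open ball with center $y$. The set $\{T:T(X)\cap O\neq\emptyset\}$ is open. Its closure contains $\mathcal H_\lambda$, as one sees by replacing $v_k$ with $v_k-s_ky$ in the proof of Lemma~\ref{Lemma32}. Letting $O$ run through a countable base, we find that $T(X)$ is dense for all $T\notin\mathcal P(X)$ outside a meagre set.
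\end{remark}

\section{Proofs of the main results}\label{Sec4}

\begin{proof}[Proof of Theorem~\ref{ThmA}]
By Lemma~\ref{Lemma31}, it suffices to prove that $\Sigma_\lambda$ is nowhere dense and that $T(X)=\R^m$ for almost every $T\in\mathcal H_\lambda$. With a given $T\in L$ we associate the set
$$Y:=\Big\{\Big(\frac{Tx}{\lambda(x)},\frac1{\lambda(x)}\Big) \ : \ x\in X_\lambda\Big\}=\{(v,s) \ : \ s\in D(T_v)\}.$$
It is closed in $\R^m\times(0,\infty)$ by \eqref{Closed}. After multiplication by $\lambda(x)$, an affine inequality in $(v,s)$ becomes an affine inequality in $x$. So the intersection of $Y$ with a polyhedron is a continuous image of the intersection of $X$ with a polyhedron. By Lemma~\ref{Lemma21},
\begin{equation}\label{Finite}
\text{$Y$ meets every polyhedron in finitely many components.}
\end{equation}

\subsubsection*{Step 1: The set $\mathcal H_\lambda\setminus\bigcup_k\mathcal S_k$ is negligible}
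Fix $T$, and let $W_k$ be the projection of $Y\cap\{s\leqslant1/k\}$ on $\R^m$. By \eqref{Finite} and Lemma~\ref{Lemma22}, the set $\bigcup_k(\overline{W_k}\setminus W_k)$ is negligible. Let $v$ lie outside this set, and suppose that $T_v\in\mathcal H_\lambda$. Lemma~\ref{Lemma32} gives $v\in\overline{W_k}$, and hence $v\in W_k$, for all $k$. Thus $D(T_v)$ accumulates at $0$. It is a finite union of intervals by \eqref{Finite}, so $T_v\in\mathcal S_k$ for some $k$.

The sets $\{T_v:v\in\R^m\}$ are the cosets of a linear subspace of $L$. We have shown that the Borel set $\mathcal H_\lambda\setminus\bigcup_k\mathcal S_k$ is negligible in each coset. So it is negligible in $L$.

\subsubsection*{Step 2: The set $\Sigma_\lambda$ is nowhere dense}
By Lemma~\ref{Lemma33},
$$\Sigma_\lambda\subset\Big(\mathcal H_\lambda\setminus\bigcup_k\mathcal S_k\Big)\cup\bigcup_k(\mathcal S_k\setminus\Int\mathcal S_k).$$
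Hence the closed set $\Sigma_\lambda$ is meagre, and so it is nowhere dense.

\subsubsection*{Step 3: Almost every $T\in\mathcal S_k$ maps $X$ onto $\R^m$}
Let $\mathcal G$ be the set of all $T\in L$ with the following property: for every integer $M$ there is an integer $l$ such that $s\in D(T_{sy})$ whenever $\|y\|\leqslant M$ and $0<s\leqslant1/l$. This set is Borel by \eqref{Closed}, and its members map $X$ onto $\R^m$ by \eqref{Key}.

Suppose that $\mathcal S_k\setminus\mathcal G$ has positive measure. By Fubini's theorem and inner regularity, there are $T\in L$, an integer $M$ and a compact set $P\subset\R^m$ of positive measure such that
\begin{enumerate}[{\rm (a)}]
\item $P\times(0,1/k]\subset Y$;
\item for each $v\in P$ there are $s_i\downarrow0$ and $\|y_i\|\leqslant M$ with $(v+s_iy_i,s_i)\notin Y$.
\end{enumerate}
Replacing $P$ by the support of the restriction of Lebesgue measure to $P$, we may assume that the density points of $P$ are dense in $P$. At a density point $v$,
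\begin{equation}\label{Density}
\dist(v+sz,P)=o(s)\quad\text{as } s\downarrow0,\text{ uniformly for bounded } z.
\end{equation}

For $v,y\in\R^m$, put $E(v,y):=\{s>0:(v+sy,s)\in Y\}$. By \eqref{Finite}, this is a finite union of intervals. Consequently,
\begin{equation}\label{Ray}
E(v,y)\text{ contains or is disjoint from some interval }(0,\eta).
\end{equation}
For $\delta>0$, consider the following open subsets of the complete metric space $P\times\R^m$:
\begin{align*}
A_\delta&:=\{(v,y) \ : \ (v+sy,s)\notin Y\text{ for some }s\in(0,\delta)\},\\
A'_\delta&:=\{(v,y) \ : \ (v+sy,s)\in\Int Y\text{ for some }s\in(0,\delta)\}.
\end{align*}
We claim that they are dense. It is enough to fix a density point $v$ and to show that their closures contain $\{v\}\times\R^m$.

Let $y\in\R^m$ and take $s_i,y_i$ from (b). By \eqref{Density}, there are $e_i\to0$ such that
$$v_i:=v+s_i(y_i-y+e_i)\in P.$$
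Since $v_i+s_i(y-e_i)=v+s_iy_i$, the point $(v_i,y-e_i)$ lies in $A_\delta$ for large $i$. It tends to $(v,y)$. So $A_\delta$ is dense.

Next, let $V_l$ be the image of $Y\cap\{s\leqslant1/l\}$ under the mapping $(w,s)\mapsto(w-v)/s$. It is dense in $\R^m$ by (a) and \eqref{Density}. The condition that $(w-v)/s$ lie in a given box is a system of affine inequalities in $(w,s)$. Hence, by \eqref{Finite} and Lemma~\ref{Lemma22}, the complement of $V_l$ is meagre. If $y\in\bigcap_lV_l$, then $E(v,y)$ accumulates at $0$. By \eqref{Ray}, such a point $y$ belongs to one of the closed sets
$$C_l:=\{y \ : \ (0,1/l]\subset E(v,y)\}.$$
By Baire's theorem, $\bigcup_l\Int C_l$ is dense in $\R^m$. Now $(y,s)\mapsto(v+sy,s)$ is a homeomorphism of $\R^m\times(0,\infty)$, and it maps the open set $\Int C_l\times(0,1/l)$ into $Y$. Therefore $\{v\}\times\Int C_l\subset A'_\delta$ for all $l$, and the claim is proved.

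By Baire's theorem again, some point $(v,y)$ lies in $A_{1/l}\cap A'_{1/l}$ for all $l$. This contradicts \eqref{Ray} and completes Step~3.

Steps 1 and 3 show that almost every $T\in\mathcal H_\lambda$ maps $X$ onto $\R^m$. Together with Step~2, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmB}]
Put $\beta:=4^{m+n}B$ and
$$\mathcal N:=\{T\in L \ : \ \dist(T,\Sigma_\lambda)<\varepsilon\}.$$
For $N\geqslant1$, let $\Gamma:=2\varepsilon\{0,\dots,N-1\}^m$. We claim that
\begin{equation}\label{Count}
\#\{v\in\Gamma \ : \ T_v\in\mathcal N\}\leqslant3^m\beta N^{m-1}\quad\text{for every }T\in L.
\end{equation}

Fix $T$, set $f(x):=Tx/\lambda(x)$, and consider the $N^m$ cubes of edge $2\varepsilon$ centered at the points of $\Gamma$. For each integer $k\geqslant1$, choose $k'>k$ so large that the image under $f$ of the compact set
$$Z_k:=\{x\in X_\lambda \ : \ k\leqslant\lambda(x)\leqslant k'\}$$
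meets every cube whose interior meets $T(K_\lambda)$. The preimage of a box under $f|_{Z_k}$ is cut out of $X$ by $2(n-1)+2+2m$ affine inequalities. By Lemma~\ref{Lemma21}, we may apply Lemma~\ref{Lemma23} to $f|_{Z_k}$ with the above $\beta$. There are only finitely many collections of cubes, so the collection of exceptional cubes is the same for all $k$ in some infinite set $I$. It has at most $3^m\beta N^{m-1}$ members.

Let $Q$ be any other cube, let $v$ be its center, and let $S\in L$ satisfy $\|S-T_v\|<\varepsilon$. There are two possibilities.

\subsubsection*{Case 1: The interior of $Q$ does not meet $T(K_\lambda)$}
For $u\in K_\lambda$ we have $\lambda(u)=\|u\|=1$ and $\|T_vu\|=\|Tu-v\|\geqslant\varepsilon$, so $Su\ne0$. Thus $S\notin\mathcal H_\lambda$.

\subsubsection*{Case 2: The interior of $Q$ meets $T(K_\lambda)$}
Then $Q$ has property $(*)$ with respect to $f|_{Z_k}$ for all $k\in I$. Given $y\in\R^m$, put $g(x):=v+(Sx-y)/\lambda(x)$. If $k\in I$ is large, then on $Z_k$ we have
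$$\|g(x)-f(x)\|=\frac{\|(S-T_v)x-y\|}{\lambda(x)}\leqslant\|S-T_v\|+\frac{\|y\|}{k}<\varepsilon.$$
So $g(x)=v$, that is, $Sx=y$, for some $x\in Z_k$. Hence $S(X)=\R^m$. As $S$ ranges over an open ball, $S\in\mathcal O(X)$.

\medskip
In both cases $S\notin\Sigma_\lambda$. Therefore $T_v\notin\mathcal N$, and \eqref{Count} follows.

Apply \eqref{Count} to $T_w$ and integrate with respect to $w$ over a cube of edge $2\varepsilon$. We find that $\{v:T_v\in\mathcal N\}$ meets every cube of edge $2N\varepsilon$ in measure at most $3^m\beta N^{m-1}(2\varepsilon)^m$. If $r\geqslant2\varepsilon$, take $N:=\lceil r/(2\varepsilon)\rceil\leqslant r/\varepsilon$. Then this set meets every cube of edge $r$ in measure at most $6^m\beta r^{m-1}\varepsilon$. Integration over the remaining $n-1$ columns gives
$$\vol(\mathcal N\cap\mathcal Q)\leqslant6^m\beta\,\frac\varepsilon r\,\vol(\mathcal Q).$$
If $r<2\varepsilon$, this inequality is trivial. Summing over the $2n$ choices of $\lambda$, we obtain the estimate of the theorem.

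Take $\varepsilon:=r/(2cB)$. Then the cube of edge $r$ centered at any $T$ contains a point at distance at least $\varepsilon$ from $\Sigma(X)$. So the ball of radius $nr$ around $T$ contains a ball of radius $\varepsilon$ which misses $\Sigma(X)$. This proves porosity. Finally, by the volume estimate, an $\varepsilon$-separated subset of a bounded part of $\Sigma(X)$ has $O(\varepsilon^{1-mn})$ points as $\varepsilon\to0$. This gives the assertion on Hausdorff measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmC}]
(i) $\Rightarrow$ (ii). The sets $\Sigma(X)$ and $\Sigma_\lambda$ are closed and definable. By Lemmas~\ref{Lemma24} and~\ref{Lemma31}, it suffices to show that $\Sigma_\lambda$ has empty interior. So let $\mathcal U\subset\mathcal H_\lambda$ be an open ball. We must show that $\mathcal U$ meets $\mathcal O(X)$.

For $\delta>0$, define
$$\varphi_\delta(T):=\max\big(\{0\}\cup(D(T)\cap(0,\delta])\big).$$
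By \eqref{Closed}, the maximum exists and $\varphi_\delta$ is upper semi-continuous on $L$. Moreover, $(\delta,T)\mapsto\varphi_\delta(T)$ is definable. The set $\{\varphi_\delta>0\}$ is the projection of the closed definable set
$$\{(T,x) \ : \ x\in X_\lambda,\ \lambda(x)\geqslant1/\delta,\ Tx=0\},$$
and it is dense in $\mathcal U$ by Lemma~\ref{Lemma32}. Its intersection with any closed ball in $\mathcal U$ is therefore $D_\Sigma$ and somewhere dense, and so has interior points by Lemma~\ref{Lemma24}. Thus $\mathcal U\cap\{\varphi_\delta=0\}$ is nowhere dense. It follows that the set
$$\mathcal U':=\{T\in\mathcal U \ : \ D(T)\text{ accumulates at }0\}$$
is not meagre.

\subsubsection*{Case 1: $\mathcal U'\subset\bigcup_k\mathcal S_k$}
Then one of the closed sets $\mathcal S_k$ has an interior point in $\mathcal U$, and Lemma~\ref{Lemma33} applies.

\subsubsection*{Case 2: There is $S\in\mathcal U'\setminus\bigcup_k\mathcal S_k$}
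Then the open set $(0,\infty)\setminus D(S)$ has bounded components in every neighborhood of $0$. Let $\Delta_r$ be the set of midpoints of its bounded components of length at least $1/r$. These sets are finite and form a definable increasing family. Their union $\Delta$ has infimum $0$.

Fix a closed ball $\mathcal C\subset\mathcal U$. Let $\mathcal C_{\delta,r}$ be the set of points of $\mathcal C$ which lie in the closure of $\{\varphi_\delta=0\}$, or at which the oscillation of $\varphi_\delta$ is at least $1/r$. This set is compact. It is also meagre, because the discontinuities of a semi-continuous function form a meagre set. The sets $\bigcup_{\delta\in\Delta_r}\mathcal C_{\delta,r}$ form a definable increasing family of compact meagre sets. Hence their union $\mathcal E$ is $D_\Sigma$, and it is meagre since integer values of $r$ suffice. By Lemma~\ref{Lemma24}, $\mathcal E$ is nowhere dense.

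On the nonempty open set $\Int\mathcal C\setminus\overline{\mathcal E}$, all the functions $\varphi_\delta$ with $\delta\in\Delta$ are continuous and positive. By Lemma~\ref{Lemma33}, this set lies in $\mathcal O(X)$.

\medskip
(ii) $\Rightarrow$ (iii). Take any nonzero $T\notin\Sigma(X)$.

(iii) $\Rightarrow$ (i). Suppose that $\Z$ is definable. Then so is
$$X:=\bigcup_{k=1}^\infty\big\{x\in\tfrac1k\Z^2 \ : \ k\leqslant\|x\|\leqslant k+1\big\}.$$
This set is locally finite, hence closed and countable. For all large $k$, a given line contains a point of norm $k+\frac12$, and this point is within $1/(2k)$ of $X$. So for each nonzero linear function $T$, the set $T(X)$ is countable and dense in $\R$. It is not closed, and (iii) fails.
\end{proof}

\section{Nonlinear mappings and examples}\label{Sec5}

We pass to nonlinear mappings through their graphs, as in \cite{DJP}. If $Z$ is the graph of a continuous mapping $F\colon X\to\R^m$, then the set $Z[T]$ below is $(F+T)(X)$.

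\begin{corollary}\label{Cor}
Let $Z\subset\R^n\times\R^m$ be closed. For $T\in L$, put
$$Z[T]:=\{z+Tx \ : \ (x,z)\in Z\}.$$
\begin{enumerate}[{\rm (i)}]
\item If every affine section of $Z$ has finitely many components, then the set of $T\in L$ for which $Z[T]$ is closed has dense interior and full measure.
\item If $Z$ satisfies the hypothesis of Theorem~\ref{ThmB}, or if $(\R,+,\cdot,Z)$ does not define $\Z$, then $Z[T]$ is closed for all $T$ outside a closed set of Hausdorff dimension at most $mn-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
With $(G,T)\in GL_m(\R)\times L$ associate the linear mapping $(x,z)\mapsto G(z+Tx)$. This defines a diffeomorphism onto an open subset of $L(\R^{n+m},\R^m)$. Neither membership in $\Sigma(Z)$ nor closedness of the image of $Z$ depends on $G$. In particular, the preimage of $\Sigma(Z)$ is $GL_m(\R)\times\Sigma'$ for a closed set $\Sigma'\subset L$, and $Z[T]$ is closed for $T\notin\Sigma'$. Now (i) follows from Theorem~\ref{ThmA} and Fubini's theorem. In case (ii), Theorems~\ref{ThmB} and~\ref{ThmC} give $m^2+\dim_H\Sigma'\leqslant m(n+m)-1$.
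\end{proof}

\begin{remark}
Let $f\colon\R^n\to\R\cup\{+\infty\}$ be lower semi-continuous, let $g\colon\R^n\to\R^{m-1}$ be continuous, and suppose that Corollary~\ref{Cor} applies to $Z:=\{(x,g(x),t):t\geqslant f(x)\}$. Then for generic $(S,a)\in L(\R^n,\R^{m-1})\times\R^n$, the function
$$y\mapsto\inf\{f(x)+\langle a,x\rangle \ : \ g(x)+Sx=y\}$$
is lower semi-continuous, and the infimum is attained for {\em every} $y$ at which it is finite.
\end{remark}

\begin{example}\label{Ex1}
The dimension $mn-1$ cannot be lowered. Let $1\leqslant m<n$ and
$$X:=\big\{x \ : \ x_n\geqslant(1+x_1^2+\dots+x_{n-1}^2)^{1/2}\big\}.$$
This set is convex and semi-algebraic, and it lies in the interior of the Lorentz cone $C_\infty X$. In the connected manifold of mappings of rank $m$, those whose kernel meets $\Int C_\infty X$ and those which belong to $\mathcal P(X)$ form two disjoint nonempty open sets. The remaining mappings separate this manifold, so they form a set of dimension at least $mn-1$ (see \cite{HW}). For each of them $0\notin T(X)$. However, $\ker T$ contains a boundary ray of the cone, which is at distance zero from $X$. Hence $0\in\overline{T(X)}$.
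\end{example}

\begin{example}\label{Ex2}
We construct a closed set $X\subset\R^3$ with $\sup_Ab_0(X\cap A)<\infty$ for which the set \eqref{Unstable}, with $m=2$, has positive measure. So in Theorem~\ref{ThmA} the dense open set cannot in general be chosen of full measure, and in Theorem~\ref{ThmB} a bound on $b_0$ alone is not enough.

The homeomorphism $\Phi(x):=(x_1/x_3,x_2/x_3,1/x_3)$ of the upper half-space preserves the class of its affine sections. We denote points of the target by $(v,s)=(v_1,v_2,s)$.

Let $K\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, with gaps $J_1,J_2,\dots$. Choose points $p_j=(a_j,c_j)\in J_j\times(\frac14,\frac12)$, no three of them collinear, which accumulate at every point of $K\times[\frac14,\frac12]$. This is possible because every open set meeting $K$ contains infinitely many gaps. Put $d_j:=\frac12\dist(a_j,K)\leqslant\frac14$. For positive numbers $\frac14>h_1>h_2>\cdots$ to be chosen, let
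\begin{gather*}
C:=[0,1]^2\times(0,1],\\
U_j:=\{(v,s) \ : \ s>0,\ |v_1-a_j|+|v_2-c_j-s/h_j|<d_js^2\},\\
Y:=C\setminus\bigcup_jU_j,\qquad X:=\Phi^{-1}(Y).
\end{gather*}
The set $X$ is closed. On $V_j:=\overline{U_j}\cap C$ we have
$$|v_1-a_j|\leqslant d_j,\qquad v_2\geqslant c_j,\qquad s\leqslant h_j,\qquad\|v-p_j\|\leqslant2s/h_j.$$
So the sets $V_j$ are pairwise disjoint, and the only face of $C$ which they meet lies in the plane $A_0:=\{v_2=1\}$.

{\em The images.} For $p\in\R^2$, let $T^px:=(x_1,x_2)-x_3p$. Then $y\in T^p(X)$ if and only if $(p+sy,s)\in Y$ for some $s>0$. Take $p=p_j$. For $y=(0,1/h_j)$ this ray lies in $U_j$; we call it the axis of $U_j$. For any other $y$, it lies in $Y$ for small $s$. Thus $T^{p_j}(X)$ is a punctured plane. Consequently, the closed set \eqref{Unstable} contains all mappings $G\circ T^p$ with $G\in GL_2(\R)$ and $p\in K\times[\frac14,\frac12]$. These form a set of positive measure.

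{\em Sections by lines.} Suppose that a line meets five of the sets $V_j$, with indices $i_1<i_2<i_3<k<l$. Its points in $V_k$ and $V_l$ have heights at most $h_k$, and their first coordinates differ by at least $d_k$. Hence $s\leqslant2h_k/d_k$ on the part of the line in $C$. Its projection on the $v$-plane therefore passes within $4h_k/(d_kh_{k-1})$ of each of $p_{i_1},p_{i_2},p_{i_3}$. We choose $h_k$, inductively, so small that this is impossible for all $i_1<i_2<i_3<k$. Then each line meets at most four of the sets $V_j$. So it meets $Y$ in a semi-algebraic set of bounded complexity, which has a bounded number of components.

{\em Sections by planes.} Let $A$ be a plane. Call $j$ special if $A$ contains the axis of $U_j$, or if $A\neq A_0$ and $V_j$ meets $A\cap A_0$. The axes lie on pairwise skew lines, so at most five indices are special. Let $Y'$ be obtained from $C\cap A$ by removing only the sets $U_j$ with special $j$. It is semi-algebraic of bounded complexity. It remains to show that $b_0(Y\cap A)\leqslant b_0(Y')$.

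Let $j$ be non-special. Then $s$ is bounded away from zero on $V_j\cap A$, since otherwise $A$ would contain the axis. So $V_j\cap A$ is compact, and it lies in the interior of $C\cap A$ relative to $A$. Let $O$ be a component of $U_j\cap C\cap A$. It is a bounded open subset of $A$, and its boundary lies in $Y\cap A$. Its sections by the planes $s=\mathrm{const}$ are convex, so each point of $A\setminus O$ lies on a ray contained in $A\setminus O$. Hence $A\setminus O$ is connected. Since the plane is unicoherent, the boundary of $O$ is connected.

Now $Y'$ is the union of $Y\cap A$ and of all these sets $O$. Extend a locally constant function on $Y\cap A$ to $Y'$ by giving it, on each $O$, its value on the boundary of $O$. The extension is locally constant, because a convex neighborhood of a point of $Y\cap A$ which meets $O$ also meets the boundary of $O$. This proves that $b_0(Y\cap A)\leqslant b_0(Y')$.
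\end{example}

\begin{thebibliography}{99}

\bibitem{AT} A.~Auslender and M.~Teboulle. {\em Asymptotic cones and functions in optimization and variational inequalities}. Springer, New York, 2003.

\bibitem{BM1} J.~M. Borwein and W.~B. Moors. Stability of closedness of convex cones under linear mappings. {\em J. Convex Anal.}, 16(3--4):699--705, 2009.

\bibitem{BM2} J.~M. Borwein and W.~B. Moors. Stability of closedness of convex cones under linear mappings II. {\em J. Nonlinear Anal. Optim.}, 1(1):1--7, 2010.

\bibitem{Br} G.~E. Bredon. {\em Sheaf theory}. Second edition, Springer, New York, 1997.

\bibitem{DJP} S.~T. Dinh, Z.~Jelonek, and T.~S. Ph\d{a}m. Stability of closedness of semi-algebraic sets under continuous semi-algebraic mappings. arXiv:2010.04952.

\bibitem{DP} S.~T. Dinh and T.~S. Ph\d{a}m. Stability of closedness of closed convex sets under linear mappings. {\em J. Convex Anal.}, 28(4), 2021. arXiv:2001.07896.

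\bibitem{vdD} L.~van den Dries. {\em Tame topology and o-minimal structures}. Cambridge University Press, Cambridge, 1998.

\bibitem{HM} P.~Hieronymi and C.~Miller. Metric dimensions and tameness in expansions of the real field. {\em Trans. Amer. Math. Soc.}, 373:849--874, 2020. Numbering as in arXiv:1510.00964.

\bibitem{HW} W.~Hurewicz and H.~Wallman. {\em Dimension theory}. Princeton University Press, Princeton, 1941.

\bibitem{Ke} A.~S. Kechris. {\em Classical descriptive set theory}. Springer, New York, 1995.

\bibitem{Mi} C.~Miller. Tameness in expansions of the real field. In {\em Logic Colloquium '01}, Lecture Notes in Logic 20, pages 281--316. Assoc. Symbol. Logic, 2005.

\bibitem{YC} Y.~Yomdin and G.~Comte. {\em Tame geometry with application in smooth analysis}. Lecture Notes in Mathematics 1834. Springer, Berlin, 2004.

\bibitem{ZK} Y.~Zhang and J.~Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

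\end{thebibliography}

\end{document}
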